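# Sampling Convex Bandregions on a Dimension-Independent Number of Shifted Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\varepsilon<1$ and let the dimension $d$ be sufficiently large in terms of $\varepsilon$. We show that for every convex body $K\subset\mathbb R^d$, the functions bandlimited to $K$ can be stably reconstructed from samples on at most $\log(1/\varepsilon)+50$ shifted lattices whose densities add up to at most $(1+\varepsilon)|K|$. This is optimal up to the additive constant: for a ball, at least $\log(1/\varepsilon)$ shifted lattices are needed even for uniqueness. It is essential that different lattices are allowed, since for a ball the required number of cosets of a single lattice grows at least linearly in $d$. The lattices are found by a probabilistic argument. The stability constants may depend on $K$ and $\varepsilon$ and are not estimated.

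*Key words and phrases:* multidimensional sampling, unions of shifted lattices, Landau density, convex bodies, random lattices, stopping sets.

*2020 AMS Mathematics Subject Classification:* 94A20, 42C15, 11H31, 52C17

## 1 Introduction

By the classical sampling theorem, a function whose Fourier transform vanishes outside $K\subset\mathbb R^d$ is determined by its values on a lattice $H$ if the translates of $K$ by the reciprocal lattice $H^\perp$ do not overlap [19]. In high dimensions this can be very wasteful. For a ball, the density of $H$ must exceed Landau's lower bound $|K|$ [14] by a factor of at least $2^{(0.599+o(1))d}$ [12].

Periodic sampling, which uses several cosets of $H$, comes within any factor $1+\varepsilon$ of Landau's bound [1, 10]. The number of cosets needed is the largest multiplicity with which the translates of $K$ overlap. For convex $K$ and fixed $\varepsilon$, the smooth lattice coverings of Ordentlich, Regev and Weiss [17] therefore give sampling sets with $O(d^3)$ cosets. Lund's improvement [16] gives $O(d^2)$, which is the best earlier bound known to us. Sets with no lattice structure can reach the same density with stability depending only on $\varepsilon$ [5].

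Behmard, Faridani and Walnut [4], extending [3, 27], constructed sampling theorems for unions of cosets of *different* lattices; see also [21, 26]. Their constructions require the bandregion to be compatible with the lattices. Here we determine how much such unions can achieve for arbitrary convex bandregions in high dimensions.

Let $N_d(\varepsilon)$ be the least $N$ such that every convex body $K\subset\mathbb R^d$ has a stable sampling set made of at most $N$ shifted lattices whose densities add up to at most $(1+\varepsilon)|K|$. We prove that
$$\log\frac1\varepsilon\;\le\;N_d(\varepsilon)\;\le\;\log\frac1\varepsilon+50\qquad\text{for }0<\varepsilon<1,\ d\ge d_0(\varepsilon).\tag{1}$$
Logarithms are natural, and the constant 50 has not been optimized.

The idea of the upper bound is the following. Samples on a coset of $H_j$ determine a weighted sum of $\hat f$ over each coset of $H_j^\perp$. A value of $\hat f$ that is the only unknown in one of these sums can be read off and subtracted from the others. Generic shifts allow us to strengthen this elimination by ordering the unknowns according to a height. Then $k$ random lattices of total density $|K|$ leave only a fraction of about $e^{-k}$ of the bandregion unresolved. Another 43 lattices of small density reduce this fraction below $d^{-2d}$. By convexity, nothing is left unresolved in $(1-d^{-2})K$.

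Several ingredients are borrowed. Elimination of this kind and its obstructions, the stopping sets, come from erasure decoding [8]. It has been applied to aliased spectra in [18, 21]. The height plays the role of the coupling coordinate in spatially coupled codes and hash tables, and identity (9) below is a form of the potential argument used there [13, 28]. The Poisson behaviour of random lattices and the final shrinking step go back to Rogers [23, 24].

Section 2 fixes notation and quotes two known results. In §3 we give one sufficient and one necessary condition for reconstruction. Section 4 contains the estimates for random lattices. In §5 we deduce the upper bound in (1), a version for all dimensions, and a finite recursive algorithm for 43 lattices at bounded oversampling. Section 6 proves the lower bound and shows that both convexity and the use of different lattices are needed.

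## 2 Definitions and known facts

We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. A convex body is a compact convex set with interior points. Lattices have full rank. If $L=H^\perp$, the density of $H$ is the covolume $\det L$. The measure of the image of $K$ in $\mathbb R^d/L$ is denoted by $|K/L|$, so that $|K/L|\le\det L$.

**Definition 2.1** Let $K$ be compact, $M=\bigcup_{j=1}^N(x_j+H_j)$, and $L_j=H_j^\perp$.

1. $PW(K)$ is the space of continuous $f\in L_2(\mathbb R^d)$ with $\hat f=0$ a.e. outside $K$.
2. The *total density* of $M$ is $\sum_j\det L_j$. This is the usual density if the cosets are disjoint. Its ratio to $|K|$ is the *oversampling factor*.
3. $M$ is a *uniqueness set* if no nonzero $f\in PW(K)$ vanishes on $M$. It is a *stable sampling set* if $\sum_{x\in M}|f(x)|^2$ is bounded above and below by positive multiples of $\|f\|_2^2$ on $PW(K)$.

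For $f\in PW(K)$ put
$$G_j(\xi)=\sum_{\eta\in L_j}\hat f(\xi+\eta)e^{2\pi i\langle x_j,\eta\rangle}.$$
Up to normalization, the samples on $x_j+H_j$ are the Fourier coefficients of the $L_j$-periodic function $e^{2\pi i\langle x_j,\xi\rangle}G_j(\xi)$. Hence they determine $G_j$, and
$$\sum_{y\in H_j}|f(x_j+y)|^2=\det L_j\int_{\mathbb R^d/L_j}|G_j(\xi)|^2d\xi.\tag{2}$$

A *random lattice of determinant $V$* is distributed according to the $SL_d(\mathbb R)$-invariant probability measure on such lattices.

**Theorem 2.2** (Siegel [25], Rogers [22]) *Let $L$ be a random lattice of determinant $V$, let $1\le r<d$, and let $g\ge0$ be a Borel function on $(\mathbb R^d)^r$. Then*
$$\mathbb E\sum g(\eta_1,\dots,\eta_r)=V^{-r}\int g,$$
*where the sum runs over all linearly independent $r$-tuples in $L$.*

**Definition 2.3** Let $L_1,\dots,L_n$ be lattices. A *tree* is a finite rooted tree whose edges carry colours from $\{1,\dots,n\}$. A *placement at $\xi$* is a map $p$ from its vertices to $\mathbb R^d$ that sends the root to $\xi$, such that the vector $p(\text{child})-p(\text{parent})$ of each edge of colour $j$ lies in $L_j$. The placement is *independent* if, for each $j$, the edge vectors of colour $j$ are linearly independent.

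There are at most $(4n)^r$ trees with $r$ edges, up to isomorphism. Suppose the $L_j$ are independent random lattices of determinant $V$. For a tree with $r<d$ edges, Theorem 2.2 and a unimodular change of variables give
$$\mathbb E\int\sum_{p\text{ independent at }\xi}g(p)\,d\xi=V^{-r}\int_{(\mathbb R^d)^{r+1}}g.\tag{3}$$

We also need the sharp Young inequality with all three exponents equal to $3/2$.

**Theorem 2.4** (Beckner [2], Brascamp and Lieb [6]) *For sets $E_1,E_2,E_3\subset\mathbb R^d$ of finite measure,*
$$\int_{E_3}\chi_{E_1}*\chi_{E_2}\le(\sqrt3/2)^d\,\big(|E_1||E_2||E_3|\big)^{2/3}.\tag{4}$$

Below, $o(1)$ refers to $d\to\infty$. These terms, and all thresholds for $d$, are uniform in the bandregion.

## 3 Two criteria

**Definition 3.1**

1. Let $L_1,\dots,L_N$ be subgroups of an abelian group. A nonempty, possibly infinite, subset $S$ is a *stopping set* if for every $s\in S$ and every $j$ the coset $s+L_j$ contains another point of $S$.
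2. Let the $L_j$ be lattices in $\mathbb R^d$ and let $K$ be compact. The *core* of $K$ is the union of all stopping sets contained in $K$.
3. Let $\Gamma=L_1\oplus\dots\oplus L_N$ be the external direct sum, and put $\sigma(\ell)=\ell_1+\dots+\ell_N\in\mathbb R^d$. A *height* is a homomorphism $h:\Gamma\to\mathbb R$. A point $\xi$ is a *peak* of $K$ if there is a stopping set $S\subset\Gamma$ with
$$0\in S,\qquad \xi+\sigma(S)\subset K,\qquad h\le0\text{ on }S.$$

For $h=0$ the set of peaks is the core.

Write $L_j=A_j\mathbb Z^d$ and identify $\Gamma$ with $\mathbb Z^{dN}$. Then being a peak is a closed condition on $(\xi,A_1,\dots,A_N,h)$, where the $A_j$ range over invertible matrices. Indeed, along a convergent sequence of such data we may assume that the indicator functions of the stopping sets converge pointwise. The second point required in a coset $s+L_j$ ranges over a fixed finite set, because its difference from $s$ is mapped into $K-K$. So the limit is again a stopping set with the required properties. In particular, cores and sets of peaks are compact.

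**Theorem 3.2** *Suppose that the compact set $K$ has no peaks for $L_1,\dots,L_N$ and some height $h$. After an arbitrarily small perturbation the $L_j$ are rational and have the following property. For almost all $(x_1,\dots,x_N)$, the cosets $x_j+L_j^\perp$ are disjoint and their union is a stable sampling set for $PW(K)$.*

*Proof.* By the closedness just shown and the compactness of $K$, the absence of peaks is an open condition on the $A_j$. We may therefore take them rational. Then $\Lambda=\sigma(\Gamma)$ is a lattice, and the cosets are disjoint for almost all shifts.

Let $\Omega$ be a bounded fundamental domain of $\Lambda$. For $\xi\in\Omega$ put $Y(\xi)=\{\lambda\in\Lambda:\xi+\lambda\in K\}$. Only finitely many sets $Y$ occur. For $u\in\mathbb C^Y$, extended by zero, define
$$(T_Y(x)u)_{j,c}=\sum_{\lambda\in c}u(\lambda)e^{2\pi i\langle x_j,\lambda\rangle},\qquad 1\le j\le N,\quad c\in\Lambda/L_j.$$
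By (2),
$$\sum_j\frac1{\det L_j}\sum_{y\in L_j^\perp}|f(x_j+y)|^2=\int_\Omega\big\|T_{Y(\xi)}(x)\hat f(\xi+\cdot)\big\|^2d\xi.\tag{5}$$
It suffices to show that each of the finitely many matrices $T_Y(x)$ is injective for almost all $x$.

Suppose this fails for $Y=Y(\xi)$. The minors of $T_Y(x)$ are entire functions of $x$, so $T_Y(x)$ has a kernel for every complex $x$. Write $h(\ell)=\sum_j\langle v_j,\ell_j\rangle$. For $n=1,2,\dots$ take $x_j=inv_j/(2\pi)$ and a kernel vector $u_n$ with $\max|u_n|=1$. After passing to a subsequence, the maximum is attained at a fixed $\lambda_0\in Y$. Put
$$w_n(\ell)=e^{-nh(\ell)}u_n(\lambda_0+\sigma(\ell)),\qquad S=\{\ell\in\Gamma:w_n(\ell)\not\to0\}.$$

The sum of $w_n$ over any coset of $L_j$ in $\Gamma$ is zero, and its nonzero terms lie in a finite set independent of $n$. If all but one of these terms tend to zero, so does the last. Since $0\in S$, it follows that $S$ is a stopping set. Also $h\le0$ on $S$, and $\xi+\lambda_0+\sigma(S)\subset K$. So $\xi+\lambda_0$ is a peak, a contradiction. ∎

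The second criterion counts equations. It assumes neither stability nor commensurability of the lattices.

**Theorem 3.3** *Let $K$ be a convex body. If $\bigcup_j(x_j+L_j^\perp)$ is a uniqueness set for $PW(K)$, then $|K|\le\sum_j|K/L_j|$.*

*Proof.* Suppose that $|K|>\sum_j|K/L_j|$. Let $U$ be the interior of $K$. Choose measurable $U_j\subset U$ containing exactly one point of each coset of $L_j$ that meets $U$. Then $|U_j|\le|K/L_j|$.

The set $F=\bigcup_jL_j\cap(U-U)$ is finite, and the group $L_1+\dots+L_N$ is free abelian of finite rank. A large box $Q$ in this group therefore satisfies $\#(Q+F)\sum_j|U_j|<\#Q\,|U|$. Integrating over $\xi$ shows that for some $\xi$
$$\sum_j\#\big(U_j\cap(\xi+Q+F)\big)<\#Y,\qquad Y=U\cap(\xi+Q).$$

Every coset of $L_j$ that meets $Y$ also meets $U_j\cap(\xi+Q+F)$. Hence the equations
$$\sum_{\lambda\in Y\cap c}u(\lambda)e^{2\pi i\langle x_j,\lambda\rangle}=0,\tag{6}$$
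one for each $j$ and each coset $c$ of $L_j$ meeting $Y$, have a solution $u\ne0$. The exponential sum $P(x)=\sum_{\lambda\in Y}u(\lambda)e^{2\pi i\langle x,\lambda\rangle}$ then vanishes on all the cosets $x_j+L_j^\perp$. If $f_1\neq0$ is bandlimited to a sufficiently small ball about the origin, then $Pf_1\in PW(K)$, which contradicts uniqueness. ∎

## 4 Aliasing by random lattices

Throughout this section $K\subset\mathbb R^d$ is a convex body with $|K|=1$.

Let $L_1,\dots,L_k$ be independent random lattices of determinant $1/k$, and let $\xi$ be uniform in $K$. The *alias tree* of depth $n$ is built as follows. Its root has the label $\xi$. A *slot* is a pair consisting of a vertex of depth less than $n$ and a colour different from that of the edge above the vertex. At the root all colours are allowed. A slot with label $p$ and colour $j$ receives one child for each point of $K\cap(p+L_j)$ other than $p$, labelled by that point.

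The *Poisson tree* is built in the same way, except that the slots receive independent Poisson numbers of children with mean $k$, and all labels are independent and uniform in $K$.

**Lemma 4.1** *For fixed $k\ge2$ and $n$, the total variation distance between the laws of the labelled alias tree and the labelled Poisson tree is $o(1)$.*

*Proof.* Fix a tree $T$ with $r$ edges and depth at most $n$, in which no edge has the colour of the edge above it. An embedding of $T$ in the alias tree is the same as a placement at $\xi$ with values in $K$ in which all edge vectors are nonzero and siblings of equal colour have distinct labels. We claim that, uniformly for $0\le g\le1$,
$$\mathbb E\sum_{\text{embeddings }p}g(p)=k^r\int_{K^{r+1}}g+o(1).\tag{7}$$
By (3), the independent placements give the main term.

To any other embedding attach the group $\mathcal R=\bigoplus_j\mathcal R_j\subset\mathbb Z^r$, where $\mathcal R_j$ consists of the integer relations among the edge vectors of colour $j$. Then $\mathcal R\ne0$. For each $\mathcal R$ that can occur, fix an identification $\mathbb Z^r/\mathcal R=\bigoplus_j\mathbb Z^{s_j}=\mathbb Z^s$ that respects the colours. For a vertex $a$, let $m_a\in\mathbb Z^s$ be the class of the path from the root to $a$. Then
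$$p(a)=\xi+\sum_{i=1}^s m_{a,i}b_i,$$
where the $b_i$ consist of $s_j$ linearly independent vectors of $L_j$ for each $j$.

Choose $s+1$ vertices for which the determinant of the vectors $(1,m_a)$ has the largest absolute value $\Delta$. This is a positive integer. Apply Theorem 2.2 and use the labels of the chosen vertices as variables. The expected number of embeddings with group $\mathcal R$ is then at most $k^s\Delta^{-d}\theta_{\mathcal R}$. Here $\theta_{\mathcal R}$ is the probability that all labels lie in $K$ when the chosen ones are independent and uniform in $K$.

The columns of the quotient map $\mathbb Z^r\to\mathbb Z^s$ are differences of the $m_a$, and $m_{\rm root}=0$. Its maximal minors are therefore integers of size at most $2^s\Delta$, and they determine $\mathcal R$. So at most $C\Delta^C$ groups have a given $\Delta$, where $C=C(T)$. The groups with $\Delta\ge2$ contribute at most $k^r\sum_{\Delta\ge2}C\Delta^{C-d}=o(1)$.

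Now let $\Delta=1$. We first show that the $m_a$ take more than $s+1$ values. Order the edges by depth, and consider the first one whose class lies in the rational span of the earlier classes. Let it have colour $j$ and lead from $a$ to $a^*$. The earlier edges form a subtree $T'$ whose edge classes are linearly independent, and $m_{a^*}$ lies in the affine hull of the $m_{a'}$, $a'\in T'$.

If $m_{a^*}=m_{a'}$ for some $a'\in T'$, independence forces the path from $a$ to $a'$ to have only the colour $j$. Then $a'$ is either $a$ or a child of $a$ of colour $j$, and $p(a^*)=p(a')$ is impossible for an embedding. Thus the set of values $m_a$ is affinely dependent, and it has more than $s+1$ elements.

By Cramer's rule, some label is therefore a combination of the chosen labels with coefficients $0,\pm1$, at least two of them nonzero. Conditioning on all but two of these labels and using (4) gives $\theta_{\mathcal R}\le(\sqrt3/2)^d$. This proves (7).

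Let $T$ have $c$ slots. For an embedding $p$, let $b(p)$ be the number of edges of the alias tree that leave its image. The sum $\sum_pg(p)\,b(p)(b(p)-1)\cdots(b(p)-m+1)$ runs over the embeddings of the $c^m$ trees obtained by attaching $m$ numbered leaves to slots of $T$. By (7) its expectation is $k^r(ck)^m\int g+o(1)$. The Bonferroni inequalities now give
$$\mathbb E\sum_{p:\,b(p)=0}g(p)=k^re^{-ck}\int_{K^{r+1}}g+o(1).$$
The embeddings with $b(p)=0$ are the isomorphisms, and the Poisson tree satisfies this formula without the error term. Finitely many shapes $T$ carry all but an arbitrarily small part of its law, so the lemma follows. ∎

**Theorem 4.2** *Fix $k\ge7$. Let $L_1,\dots,L_k$ be as above, and let $h(\ell)=\sum_jj\,\langle e_1,\ell_j\rangle$, where $e_1$ is the first coordinate vector. For large $d$, the expected measure of the set of peaks of $K$ is at most $1.2\,e^{-k}$.*

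*Proof.* Let $z(p)$ be the first coordinate of $p$, shifted and positively rescaled so that $z(\xi)$ has mean 0 and variance 1. Its density is log-concave by Brunn's theorem, and hence bounded by 1 [15, Lemma 5.5].

Give the root of the alias tree the level $t=0$. Along an edge of colour $j$ put
$$t(\text{child})=t(\text{parent})+j\,\big(z(\text{child})-z(\text{parent})\big).$$
Working upwards from depth $n$, call a vertex *alive* if its level is at most 0 and each of its slots contains a child that is alive. If $\xi$ is a peak, then the root is alive: the stopping set supplies a child in every slot, and the levels are the heights multiplied by a positive constant.

Suppose the assertion fails along a sequence of bodies with $d\to\infty$. Along a subsequence, $z(\xi)$ converges in law to a variable $Z$ with density at most 1. By Lemma 4.1 we may replace the alias tree by the Poisson tree. There each non-root level is a nonzero linear form in independent copies of $z(\xi)$, and in the limit it vanishes with probability zero. Hence $a_n\ge1.2e^{-k}$ for all $n$, where $a_n$ is the probability that the root is alive in the Poisson tree of depth $n$ with $z$-values distributed as $Z$.

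Put $q_j^{(0)}=1$ and
$$q_j^{(m+1)}(y)=1-\exp\Big(-k\,\mathbb E\Big[\chi_{\{y+jZ\le0\}}\prod_{i\ne j}q_i^{(m)}\big(y+(j-i)Z\big)\Big]\Big).\tag{8}$$
For $m\ge1$, $q_j^{(m)}(y)$ is the probability that a slot of colour $j$, at a vertex of depth $n-m$ with $t-jz=y$, contains a child that is alive. Thus $a_n=\mathbb E\prod_iq_i^{(n)}(-iZ)$.

These functions are nonincreasing in both $y$ and $m$. Their limits $q_j$ satisfy (8) without superscripts, which we write as $q_j=1-e^{-kw_j}$. A monotone function has only countably many jumps and $Z$ has no atoms, so dominated convergence shows that $w_j$ and $q_j$ are continuous. Also $q_j(+\infty)=0$. Let $q_j^*=q_j(-\infty)$.

Apply the product rule to $t\mapsto\prod_iq_i(t-iZ)$ on $(-\infty,0]$, and substitute $y=t-jZ$ in the $j$-th term:
$$\prod_iq_i(-iZ)-\prod_iq_i^*=\sum_j\int\chi_{\{y+jZ\le0\}}\prod_{i\ne j}q_i\big(y+(j-i)Z\big)\,dq_j(y).$$
The expectation of the $j$-th integral is $\int w_j\,dq_j$, and $w_j=-k^{-1}\log(1-q_j)$. With $\psi(q)=q+(1-q)\log(1-q)$ we obtain
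$$\lim_{n\to\infty}a_n=\prod_jq_j^*-\frac1k\sum_j\psi(q_j^*).\tag{9}$$
By the inequality of the arithmetic and geometric means, this is at most $\max_{0\le q\le1}(q^k-\psi(q))$.

To bound the maximum, let $u=1-q$. If $u\ge1/k$, then $q^{k-2}\le e^{-5/7}<1/2$, so $q^k\le q^2/2\le\psi(q)$. In general
$$q^k-\psi(q)\le u\,\big(1-k-\log u+k^2u/2\big).$$
The bracket is convex in $u$ and negative at $u=e^{2-k}$ and $u=1/k$, so it is negative in between. For $u\le e^{2-k}$ we have $k^2u/2<0.17$, and the right side is at most $u(1.17-k-\log u)\le e^{0.17-k}$. Thus $\lim a_n<1.2e^{-k}$, a contradiction. ∎

We now remove what is left. Put $R=\lceil d^{2/3}\rceil$, and let $X$ stand for either $K$ or $1.02K$. Call a lattice $L$ *good* if, for both choices of $X$,
$$|X\cap(X-\eta)|\le(7/8)^d|X|\qquad\text{for all }0\ne\eta\in L.\tag{10}$$

An independent placement $p$ with values in $X$ is *closed in $X$* if the following holds. For each vertex $a$ and each colour $j$ there is a nonzero $\eta\in L_j$, lying in the span $W_j$ of the edge vectors of colour $j$, with $p(a)+\eta\in X$. Every colour must then occur in the tree. Let $C_r(X)$ be the set of $\xi$ at which some tree with $r$ edges has a placement that is closed in $X$.

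**Lemma 4.3** *Fix $n\ge3$ and $V>0$. Let $L_1,\dots,L_n$ be independent random lattices of determinant $V$, and let $\mathcal G$ be the event that all of them are good. Then $\mathbb P(\mathcal G)=1-o(1)$. For large $d$ and $n\le r\le R$,*
$$\mathbb E\big[\chi_{\mathcal G}\,|C_r(X)|\big]\le|X|^{r+1}\,0.88^{\,du},\qquad u=1+r(1-2/n).\tag{11}$$

*Proof.* Let $D$ be the set of $\eta\in\mathbb R^d$ violating the inequality in (10). By (4),
$$(7/8)^d|X||D|\le(\sqrt3/2)^d|X|^{4/3}|D|^{2/3}.$$
Hence $|D|\le(48/49)^{3d/2}|X|\le0.99^d$, and Theorem 2.2 gives the first assertion.

If $\eta\in c(X-X)$ with $0<c<1$, then $X\cap(X-\eta)$ contains a translate of $(1-c)X$. So the nonzero vectors of a good lattice have length at least $1/8$ in the norm with unit ball $X-X$. By comparing volumes within a subspace $W$, we see that a good lattice has at most $17^{\dim W}$ points in $W\cap(X-X)$.

Fix a tree with $r$ edges and a colour $j$ that occurs on at most $r/n$ of them. At least $u$ vertices touch no edge of colour $j$. Call these vertices free. Fix a good $L_j$ and the edge vectors of colour $j$. In a closed placement, every vertex lies in
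$$X'=\bigcup_{0\ne\eta\in L_j\cap W_j}X\cap(X-\eta).$$
This set depends only on the data just fixed, and $|X'|\le\theta|X|$ with $\theta=17^R(7/8)^d<1$.

Now average over the other lattices and integrate over $\xi$. By Theorem 2.2, the positions of the components of the forest formed by the edges of colour $j$ become separate integration variables. Each free vertex is a component. It contributes the factor $|X|$ if it is only required to lie in $X$, and the factor $|X'|$ if it must lie in $X'$.

The closed placements on $\mathcal G$ therefore contribute at most $\theta^u$ times as much as all independent placements in $X$. By (3), the latter contribute $V^{-r}|X|^{r+1}$. Summing over trees bounds the left side of (11) by $(4n/V)^r\theta^u|X|^{r+1}$. Since $r\le3u$, $R=o(d)$ and $7/8<0.88$, this gives (11). ∎

**Theorem 4.4** *Fix $V,V'>0$ and let $d$ be large. For every compact $E\subset K$ with $|E|\le V/24$ there are three lattices of determinant $V$ and forty of determinant $V'$ such that the core of $E$ for these 43 lattices has measure less than $d^{-2d}$.*

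*Proof.* Consider any $n$ lattices, a stopping set $S\subset K$ for them, and $\xi\in S$. Among the independent placements at $\xi$ with values in $S$ and at most $R$ edges, take one with the most edges. If it has fewer than $R$ edges, it is closed in $K$. Otherwise the stopping property would provide a further edge that keeps it independent. Thus
$$\xi\in\bigcup_{n\le r<R}C_r(K),\quad\text{or}\quad\xi\text{ is the root of an independent placement in }S\text{ with }R\text{ edges.}\tag{12}$$

First take three independent random lattices of determinant $V$, and let $E'$ be the core of $E$ for them. By (12), (11) and (3),
$$\mathbb E\big[\chi_{\mathcal G}|E'|\big]\le R\cdot0.88^d+|E|\,(12|E|/V)^R\le R\cdot0.88^d+2^{-R}.$$
For large $d$ we can therefore fix these lattices so that $|E'|\le2^{-R/2}$.

Next take forty independent random lattices of determinant $V'$. If $\xi\in C_r(K)$, then translating the placement shows that $\xi+0.02K\subset C_r(1.02K)$. In that case $|C_r(1.02K)|\ge0.02^d$. On the other hand, for $40\le r\le R$, (11) gives
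$$\mathbb E\big[\chi_{\mathcal G}|C_r(1.02K)|\big]\le\big(1.02^{r+1}\,0.88^{1+0.95r}\big)^d\le\big(1.02^{41}\,0.88^{39}\big)^d\le0.016^d.$$
By Markov's inequality, all the sets $C_r(K)$ with $r<R$ are empty with probability at least $\mathbb P(\mathcal G)-R\cdot0.8^d=1-o(1)$.

By (3), the roots of independent placements in $E'$ with $R$ edges form a set of expected measure at most $(160|E'|/V')^R\le2^{-R^2/3}$. In view of (12), we can fix the forty lattices so that the core of $E'$ for them has measure at most $2\cdot2^{-R^2/3}$. This is less than $d^{-2d}$ for large $d$, because $R^2\ge d^{4/3}$.

A stopping set in $E$ for all 43 lattices lies in $E'$, and hence in this last core. ∎

## 5 Sampling theorems for convex bandregions

**Theorem 5.1** *Let $0<\varepsilon<1$ and $d\ge d_0(\varepsilon)$. For every convex body $K\subset\mathbb R^d$ there are lattices $H_1,\dots,H_N$, with $N\le\log(1/\varepsilon)+50$ and total density at most $(1+\varepsilon)|K|$, that have the following property. For almost all shifts, the cosets $x_j+H_j$ are disjoint and their union is a stable sampling set for $PW(K)$.*

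*Proof.* The statement is invariant under dilation. We may therefore assume $|K|=1$ and prove it for $K'=(1-d^{-2})K$.

Let $k=\lceil\log(1/\varepsilon)\rceil+6$. By Theorem 4.2 there are lattices $L_1,\dots,L_k$ of determinant $1/k$ and a height $h$ for which the set $E$ of peaks of $K$ satisfies $|E|\le1.2e^{-k}<\varepsilon/240$. Apply Theorem 4.4 to $E$ with $V=\varepsilon/10$ and $V'=\varepsilon/200$. We now have $N=k+43\le\log(1/\varepsilon)+50$ lattices, whose determinants add up to $1+\varepsilon/2$. Extend $h$ by zero to the 43 new summands of $\Gamma$.

Let $\xi$ be a peak of $K$ for all $N$ lattices, with stopping set $S$, and put $S_0=\{s\in S:h(s)=0\}$. For $s\in S_0$, the set $(S-s)\cap(L_1\oplus\dots\oplus L_k)$ shows that $\xi+\sigma(s)\in E$. Since $h$ vanishes on the last 43 summands, $S_0$ is a stopping set for them. So $\xi+\sigma(S_0)$ is a stopping set in $E$ for those 43 lattices, and it contains $\xi$. By Theorem 4.4, the peaks of $K$ form a set of measure less than $d^{-2d}$.

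If $K'$ had a peak $\xi$, then every point of $\xi+d^{-2}K$ would be a peak of $K$, because $K'+d^{-2}K=K$. These points form a set of measure $d^{-2d}$. Hence $K'$ has no peaks.

Finally, $|K'|\ge1-1/d$, so $1+\varepsilon/2<(1+\varepsilon)|K'|$ for large $d$. Theorem 3.2 completes the proof. ∎

**Corollary 5.2** *For every $0<\varepsilon<1$ we have $\sup_{d\ge1}N_d(\varepsilon)<\infty$.*

*Proof.* Only the finitely many dimensions $d<d_0(\varepsilon)$ remain. By John's theorem we may assume, after an affine map, that $K$ lies between the balls of radii 1 and $d$ about the origin. Each coset of $L=\tau\mathbb Z^d$ then has at most $m=\lfloor(1+\tau\sqrt d)^d|K|\tau^{-d}\rfloor$ points in $K$.

Use $m$ cosets of $L^\perp$. The matrices in (5) are injective for almost all shifts, since $x_j=jx$ with generic $x$ gives Vandermonde blocks with distinct nodes. A sufficiently small $\tau=\tau(d,\varepsilon)$ gives an oversampling factor of at most $1+\varepsilon$, with $m$ bounded in terms of $d$ and $\varepsilon$. ∎

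If a larger oversampling factor is acceptable, the height is not needed. The shifts are then arbitrary, and the reconstruction is a finite recursion in the spirit of [4, Algorithm 4.8].

**Algorithm 5.3** Compute the functions $G_j$ from the samples and put $K_0=K$. For $m=0,1,\dots$, while $K_m\ne\emptyset$:

1. Let $j\in\{1,\dots,N\}$ with $j\equiv m\pmod N$, and put $K_{m+1}=K_m\cap\bigcup_{0\ne\eta\in L_j}(K_m-\eta)$.
2. For $\xi\in K_m\setminus K_{m+1}$ compute
$$\hat f(\xi)=G_j(\xi)-\sum_{0\ne\eta\in L_j}\hat f(\xi+\eta)e^{2\pi i\langle x_j,\eta\rangle}.$$

The points $\xi+\eta$ in step 2 lie outside $K_m$, so the values on the right are zero or already known.

**Theorem 5.4** *For every convex body $K\subset\mathbb R^d$ there are at most 43 lattices of total density at most $C|K|$ for which Algorithm 5.3 terminates. For every choice of shifts they give a stable sampling set for $PW(K)$. The constant $C$ is absolute, and $C=73$ is admissible for large $d$.*

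*Proof.* Let $|K|=1$ and let $d$ be large. Apply Theorem 4.4 with $E=K$, $V=24$ and $V'=1/100$. The total density is $72.4$. The translation argument in the proof of Theorem 5.1 shows that $(1-d^{-2})K$ contains no stopping set. After rescaling the lattices, $K$ contains none, and the total density is at most 73. In each of the remaining dimensions, John's theorem provides a single lattice $L$ with $L\cap(K-K)=\{0\}$ and $\det L\le C_d|K|$.

The sets $K_m$ are compact and decreasing, and only finitely many $\eta$ enter their definition. Their intersection is therefore empty or a stopping set. Hence it is empty, and $K_m=\emptyset$ for some $m$. Each step of the algorithm is bounded in $L_2$, so (2) gives stability. ∎

## 6 Lower bounds and examples

To apply Theorem 3.3 to a ball, we must bound the part of space that a lattice arrangement of balls can cover. Such partial coverings were studied by Erdős, Few and Rogers [9]. We include a proof of the estimate we need. Let $\varphi$ be the standard normal density and $\Psi(t)=\int_t^\infty\varphi$.

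**Lemma 6.1** *For every $0<\tau<1$ there is $t_0$ with the following property. Let $(g_i)$ be a countable jointly Gaussian family of standard normal variables, let $t_i\ge t_0$, and put $\lambda=\sum_i\Psi(t_i)$. Then*
$$\mathbb P(g_i<t_i\text{ for all }i)\ge e^{-\lambda}-\tau.$$

*Proof.* We may assume that the family is finite, that $\lambda\le\log(1/\tau)$, and that $t_0\ge1$. Let $\rho_{ij}$ be the correlations. Let $F(s)$ be the probability in question after all $\rho_{ij}$ with $i\ne j$ have been multiplied by $s$. The function $F$ is continuous on $[0,1]$.

By Plackett's formula [20], the derivative of such a probability with respect to one correlation $\rho$ lies between 0 and the bivariate normal density $\varphi_2(t_i,t_j;\rho)$. For $-1<\rho\le0$ and $t,t'\ge1$ we have
$$\varphi_2(t,t';\rho)\le\varphi(t)\varphi(t')e^{-|\rho|tt'},$$
because $\sqrt y\,e^{-Ay}\le e^{-A}$ for $y=(1-\rho^2)^{-1}$ and $A\ge1$. Also $\varphi(t)/t\le2\Psi(t)$ for $t\ge1$. Hence for $1/2\le s<1$,
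$$F'(s)\ge-\sum_{i<j}|\rho_{ij}|e^{-|\rho_{ij}|t_it_j/2}\varphi(t_i)\varphi(t_j)\ge-4\sum_{i<j}\Psi(t_i)\Psi(t_j)\ge-2\lambda^2.$$
We can thus fix $a=a(\tau)\in(0,1/2]$ with $F(1)\ge F(1-a)-\tau/2$.

The value $F(1-a)$ belongs to the variables $\sqrt{1-a}\,g_i+\sqrt a\,\gamma_i$, with new independent standard normal $\gamma_i$. Let $P_i$ be the conditional probability, given the family $(g_j)$, that the $i$-th of these is at least $t_i$. Then $\mathbb EP_i=\Psi(t_i)$, and Jensen's inequality gives
$$F(1-a)=\mathbb E\prod_i(1-P_i)\ge\mathbb E\,e^{-\sum_i P_i}-\sum_i\mathbb EP_i^2\ge e^{-\lambda}-\sum_i\mathbb EP_i^2.$$
Averaging two conditionally independent copies shows that $\mathbb EP_i^2\le\Psi(t_i/\sqrt{1-a/2})$. The ratio of this to $\Psi(t_i)$ tends to zero as $t_i\to\infty$. So the last sum is at most $\tau/2$ when $t_0$ is large. ∎

**Lemma 6.2** *Let $0<\tau<1$ and $d\ge d_0(\tau)$. For every ball $B\subset\mathbb R^d$ and every lattice $L$,*
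$$|B/L|\le(1-e^{-\mu}+\tau)\det L,\qquad\mu=|B|/\det L.$$

*Proof.* We may assume that $\mu\le\log(1/\tau)$ and $B=\{|x|\le\sqrt d\}$. Fix $0<b<1$ and $s\ge4$, and let $d\ge16s^2$. Let $\xi$ be uniform in $\mathbb R^d/L$ and let $G$ be an independent standard Gaussian vector. Then $1-|B/L|/\det L$ is the probability that $x-sG/\sqrt d\notin B$ for all $x\in\xi+L$.

With probability $1-o(1)$ we have $s^2|G|^2/d\ge s^2-2b$. Write $|x|^2=d+2u$. On this event, $x-sG/\sqrt d\in B$ implies
$$\langle G,x/|x|\rangle\ge t(u):=\frac{u+s^2/2-b}{s\sqrt{1+2u/d}}.$$
The function $t$ is increasing, and $t(-s)\ge s/2-2$.

The expected number of points of $\xi+L$ with parameter at most $u$ is $\mu(1+2u/d)^{d/2}\le\mu e^u$. So a point with $u\le-s$ occurs with probability at most $\mu e^{-s}$. Let $\lambda(\xi)$ be the sum of $\Psi(t(u))$ over the points with $u>-s$. Then
$$\mathbb E\lambda=\mu\int_{-s}^\infty(1+2u/d)^{d/2-1}\Psi(t(u))\,du.$$
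The integrand is at most 1 for $u\le0$. For $u\ge0$ we have $t(u)^2\ge\min(u^2/(2s^2),4u)$, so it is at most $e^{u-u^2/(4s^2)}+e^{-u}$. By dominated convergence, the limit of the integral as $d\to\infty$ is at most
$$\int_{\mathbb R}e^u\,\Psi\big((u+s^2/2-b)/s\big)\,du=e^b.$$

For large $s$, Lemma 6.1 applies with $\tau/4$, conditionally on $\xi$. Together with Jensen's inequality it gives
$$1-|B/L|/\det L\ge\exp(-\mu e^b)-\mu e^{-s}-\tau/4-o(1).$$
Now choose $b$ small, $s$ large, and then $d$ large, all in terms of $\tau$. ∎

**Theorem 6.3** *Let $0<\varepsilon<1$, $d\ge d_0(\varepsilon)$, and let $B\subset\mathbb R^d$ be a ball. If $N$ shifted lattices of total density at most $(1+\varepsilon)|B|$ form a uniqueness set for $PW(B)$, then $N\ge\log(1/\varepsilon)$.*

*Proof.* Put $\rho_j=\det L_j/|B|$ and $\tau=\varepsilon^2/(1+\varepsilon)$. The function $\rho(1-e^{-1/\rho})$ is increasing and concave. Theorem 3.3 and Lemma 6.2 therefore give
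$$1\le\sum_j\rho_j\big(1-e^{-1/\rho_j}+\tau\big)\le(1+\varepsilon)\big(1-e^{-N/(1+\varepsilon)}+\tau\big).$$
This rearranges to $e^{-N/(1+\varepsilon)}\le\varepsilon$. ∎

Theorems 5.1 and 6.3 together prove (1).

**Remark 6.4** There is no dimension-independent bound for $\varepsilon=0$. If the total density equals $|B|$, Theorem 3.3 forces $B+L_j=\mathbb R^d$ for every $j$. A covering by equal balls has density at least $cd$ with an absolute $c>0$ [7]. Hence $\det L_j\le|B|/(cd)$ and $N\ge cd$.

The next example shows that periodic sampling cannot match Theorem 5.1. It is a bound on multiple packings of the kind introduced by Few [11].

**Example 6.5** *If $m$ cosets of a single lattice form a uniqueness set for the unit ball $B\subset\mathbb R^d$, then the oversampling factor is at least $\frac14e^{d/(800m)}$.*

Let $L$ be the reciprocal lattice. No open unit ball contains $m+1$ points of $L$. Otherwise the $m$ equations (6) would have a nonzero solution on a translate of these points.

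Put $\rho=e^{1/(800m)}$ and $n=4m$, and suppose that $n$ points of a coset of $L$ lie in $\rho B$. Each lies on a segment $[0,\rho\theta_i]$ with $|\theta_i|=1$. Let $g$ be a standard Gaussian vector in the span of the $\theta_i$. For each $i$, the event that $\langle g,\theta_i\rangle\ge1/2$ and $|g|^2\le25n$ has probability at least $\Psi(1/2)-1/25>1/4$. So some $g$ satisfies it for more than $m$ indices.

For these indices, both $0$ and $\rho\theta_i$ lie within distance $\rho\sqrt{1-1/(100n)}<1$ of the point $\rho g/(50n)$. This puts more than $m$ points of the coset in an open unit ball, which is impossible.

Thus every coset of $L$ has fewer than $4m$ points in $\rho B$. Averaging over cosets gives $\rho^d|B|\le4m\det L$, as claimed. In particular, a bounded oversampling factor requires $m$ to grow at least linearly in $d$.

**Example 6.6** *Convexity cannot be omitted: for all $N$ and $d$ there are compact sets in $\mathbb R^d$ for which any $N$ shifted lattices need an arbitrarily large oversampling factor.*

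For a large integer $q$, let $K$ be the set of $\xi\in[-N-1,N+1]^d$ such that $q^i\xi_1$ is within $2/q$ of an integer for some $0\le i<2^N$. Then $|K|\to0$ as $q\to\infty$.

Suppose the total density is at most 1. By Minkowski's theorem, each $L_j$ contains a nonzero $\eta_j\in[-1,1]^d$. The product of the factors used in [4],
$$P(x)=\prod_{j=1}^N\big(1-e^{2\pi i\langle x-x_j,\eta_j\rangle}\big),$$
vanishes on the sampling set. It has at most $2^N$ frequencies, all in $[-N,N]^d$. Let $a_0,a_1,\dots$ be their first coordinates.

Choose the $(i+1)$-th base-$q$ digit of $t\in[0,1)$ so that $q^i(t+a_i)$ is within $1/q$ of an integer. Translation by $te_1$ then moves all frequencies of $P$ into the interior of $K$. As in the proof of Theorem 3.3, the sampling set is not a uniqueness set. Every uniqueness set made of $N$ shifted lattices therefore has an oversampling factor greater than $1/|K|$.

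## References

[1] E. Agora, J. Antezana and C. Cabrelli, Multi-tiling sets, Riesz bases, and sampling near the critical density in LCA groups, *Adv. Math.* 285 (2015).

[2] W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* 102 (1975).

[3] H. Behmard and A. Faridani, Sampling of bandlimited functions on unions of shifted lattices, *J. Fourier Anal. Appl.* 8 (2002).

[4] H. Behmard, A. Faridani and D. Walnut, Construction of sampling theorems for unions of shifted lattices, *Sampl. Theory Signal Image Process.* 5 (2006).

[5] M. Bownik and J. T. van Velthoven, On exponential frames near the critical density, *Adv. Math.* (2025).

[6] H. J. Brascamp and E. H. Lieb, Best constants in Young's inequality, its converse, and its generalization to more than three functions, *Adv. Math.* 20 (1976).

[7] H. S. M. Coxeter, L. Few and C. A. Rogers, Covering space with equal spheres, *Mathematika* 6 (1959).

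[8] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke, Finite-length analysis of low-density parity-check codes on the binary erasure channel, *IEEE Trans. Inform. Theory* 48 (2002).

[9] P. Erdős, L. Few and C. A. Rogers, The amount of overlapping in partial coverings of space by equal spheres, *Mathematika* 11 (1964).

[10] A. Faridani, A generalized sampling theorem for locally compact abelian groups, *Math. Comp.* 63 (1994).

[11] L. Few, Multiple packing of spheres, *J. London Math. Soc.* 39 (1964).

[12] G. A. Kabatiansky and V. I. Levenshtein, Bounds for packings on a sphere and in space, *Problems Inform. Transmission* 14 (1978).

[13] S. Kudekar, T. Richardson and R. Urbanke, Wave-like solutions of general 1-D spatially coupled systems, *IEEE Trans. Inform. Theory* 61 (2015).

[14] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* 117 (1967).

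[15] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).

[16] B. Lund, Two-sided linear hashing and quadratic density bounds for smooth lattice coverings, arXiv:2609.20351.

[17] O. Ordentlich, O. Regev and B. Weiss, Bounds on the density of smooth lattice coverings, arXiv:2311.04644.

[18] S. Pawar and K. Ramchandran, FFAST: an algorithm for computing an exactly $k$-sparse DFT in $O(k\log k)$ time, *IEEE Trans. Inform. Theory* 64 (2018).

[19] D. P. Petersen and D. Middleton, Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces, *Information and Control* 5 (1962).

[20] R. L. Plackett, A reduction formula for normal multivariate integrals, *Biometrika* 41 (1954).

[21] M. A. Prelee and D. L. Neuhoff, Multidimensional Manhattan sampling and reconstruction, arXiv:1502.01694.

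[22] C. A. Rogers, Mean values over the space of lattices, *Acta Math.* 94 (1955).

[23] C. A. Rogers, The number of lattice points in a set, *Proc. London Math. Soc.* (3) 6 (1956).

[24] C. A. Rogers, A note on coverings, *Mathematika* 4 (1957).

[25] C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.* 46 (1945).

[26] J. Unnikrishnan and M. Vetterli, On sampling a high-dimensional bandlimited field on a union of shifted lattices, *Proc. IEEE Int. Symp. Inform. Theory*, 2012.

[27] D. Walnut, Nonperiodic sampling of bandlimited functions on unions of rectangular lattices, *J. Fourier Anal. Appl.* 2 (1996).

[28] S. Walzer, Peeling close to the orientability threshold: spatial coupling in hashing-based data structures, arXiv:2001.10500.
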